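# A Short Proof of the Order-Duality Theorem for Distance and Similarity on Sequences and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sequences and ordered trees over a finite alphabet can be compared by a distance, which minimizes a sum of non-negative costs, or by a similarity, which maximizes a sum of swap scores less non-negative gap penalties. Emms and Franco-Penya (2012) proved that (1) each kind of measure can reproduce the other's orderings of alignments; (2) similarity can reproduce any distance's orderings of neighbours and of pairs; (3) some similarities order pairs as no distance does, and order neighbours as no distance with equal deletion and insertion costs does. We give a short, self-contained proof of all three parts. The main simplification is in (3), where two separate arguments are replaced by one count of unmatched nodes in the strings $a$, $a^2$ and $a^5$. No distance has to be evaluated.

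## 1 DISTANCE AND SIMILARITY ON TREES

A nearest-neighbour classifier or a single-link clustering procedure uses a comparison measure only through the rankings it induces. For such applications, the choice between a distance and a similarity matters when one can produce a ranking that the other cannot. Emms and Franco-Penya (2012) studied this question for alignment-based measures, and we work with their definitions.

Trees are finite, ordered, and labelled from a non-empty finite alphabet $\Sigma$. We write $|S|$ for the number of nodes of $S$ and $\ell(i)$ for the label of node $i$. An *alignment*, or Tai mapping, $\alpha:S\to T$ is a partial one-to-one function on nodes that preserves ancestry and left-to-right order in both directions (Tai, 1979). The empty function is always an alignment. Let $M$ be the set of pairs of $\alpha$ (matches and swaps), $D$ the unpaired nodes of $S$ (deletions), and $I$ the unpaired nodes of $T$ (insertions).

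A sequence is treated as a vertical tree, so $a^n$ is a chain of $n$ nodes labelled $a$. An alignment between chains of lengths $m$ and $n$ can have any number of pairs from $0$ to $\min(m,n)$.

A *table* $C$ has real swap entries $C(x,y)$, deletion entries $C(x,\lambda)$ and insertion entries $C(\lambda,y)$, for $x,y\in\Sigma$. Swap entries include those with $x=y$.

**Definition 1** (distance). *A distance table $C^\Delta$ is a table with no negative entry. It scores an alignment by*
$$\Delta(\alpha)=\sum_{(i,j)\in M}C^\Delta(\ell(i),\ell(j))+\sum_{i\in D}C^\Delta(\ell(i),\lambda)+\sum_{j\in I}C^\Delta(\lambda,\ell(j)),$$
*and $\Delta(S,T)$ is the minimum over all $\alpha:S\to T$. The table is* gap-symmetric *if $C^\Delta(x,\lambda)=C^\Delta(\lambda,x)$ for every $x\in\Sigma$.*

**Definition 2** (similarity). *A similarity table $C^\Theta$ is a table with no negative deletion or insertion entry. It scores an alignment by*
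$$\Theta(\alpha)=\sum_{(i,j)\in M}C^\Theta(\ell(i),\ell(j))-\sum_{i\in D}C^\Theta(\ell(i),\lambda)-\sum_{j\in I}C^\Theta(\lambda,\ell(j)),$$
*and $\Theta(S,T)$ is the maximum over all $\alpha:S\to T$.*

**Example 1.** Let $C^\Theta(x,x)=1$ for all $x\in\Sigma$, and let every other entry be $0$. On sequences, $\Theta$ is then the length of a longest common subsequence (Gusfield, 1997). In particular $\Theta(a^m,a^n)=\min(m,n)$, since here an alignment scores its number of pairs.

### 1.1 Three Notions of Order-duality

**Definition 3** (A-, N- and P-duals). *Given a distance table and a similarity table, consider the condition*
$$\Theta(u)>\Theta(v)\iff\Delta(u)<\Delta(v).$$
*The tables are*

- A-duals *if it holds whenever $u,v$ are alignments with the same source and the same target;*
- N-duals *if it holds whenever $u=(S,T)$ and $v=(S,T')$ are tree pairs with the same source;*
- P-duals *if it holds for all tree pairs $u,v$.*

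The letters stand for alignment, neighbour and pair. The result to be proved is the following, which collects Theorems 2, 4, 5 and 6 of Emms and Franco-Penya (2012).

**Order-duality Theorem.**

1. *Every distance table has an A-dual, and so does every similarity table.*
2. *Every distance table has an N-dual and a P-dual.*
3. *Some similarity table has no P-dual and no gap-symmetric N-dual.*

Sections 2, 3.1 and 3.2 prove the three parts in turn, from the definitions alone. The restriction to gap-symmetric tables is part of the original Theorem 6, and Section 3.2 shows that it cannot be dropped. Section 4 compares the proof with earlier work.

## 2 DUALITY OF ALIGNMENT ORDERINGS

One conversion gives all the positive statements. It is a one-sided form of the conversion of Smith, Waterman and Fitch (1981).

**Lemma 1.** *Suppose that, for some real $\delta$ and all $x,y\in\Sigma$,*
$$C^\Delta(x,y)=\delta-C^\Theta(x,y),\quad C^\Delta(x,\lambda)=\delta+C^\Theta(x,\lambda),\quad C^\Delta(\lambda,y)=C^\Theta(\lambda,y).\tag{1}$$
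*Then for every $\alpha:S\to T$,*
$$\Delta(\alpha)=\delta|S|-\Theta(\alpha),\qquad\text{and hence}\qquad\Delta(S,T)=\delta|S|-\Theta(S,T).\tag{2}$$

**Proof of Lemma 1.** In $\Delta(\alpha)+\Theta(\alpha)$, each node of $S$ contributes $\delta$, whether paired or deleted, and each inserted node contributes $0$. Minimizing over $\alpha$ gives the second equation. □

**Theorem 2.** *Every distance table and every similarity table has an A-dual.*

**Proof of Theorem 2.** Given $C^\Delta$, define $C^\Theta$ by (1) with $\delta=0$. Given $C^\Theta$, define $C^\Delta$ by (1) with any $\delta\ge0$ at least as large as every swap entry. In both cases the new table meets its sign conditions, and by (2) it is an A-dual. □

## 3 DUALITY OF NEIGHBOUR AND PAIR ORDERINGS

### 3.1 From Distance to Similarity

**Theorem 3.** *Every distance table has a P-dual, which is also an N-dual.*

**Proof of Theorem 3.** With $\delta=0$, equation (2) reads $\Theta(S,T)=-\Delta(S,T)$. □

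### 3.2 From Similarity to Distance

Leaving $a^2$ and $a$ entirely unaligned takes three gaps, and no alignment of $a^2$ with $a^5$ takes fewer. Both impossibility statements come from this count.

**Theorem 4.** *The similarity table of Example 1 has no P-dual and no gap-symmetric N-dual.*

**Proof of Theorem 4.** Fix a label $a$. Then
$$\Theta(a^2,a)=1<2=\Theta(a^2,a^5)=\Theta(a^5,a^2).$$

Take any distance table, and put $d=C^\Delta(a,\lambda)$ and $e=C^\Delta(\lambda,a)$. The empty alignment $a^2\to a$ costs $2d+e$. Every alignment $a^2\to a^5$ has at least three insertions, and every alignment $a^5\to a^2$ has at least three deletions. Since no cost is negative,
$$\begin{aligned}
\Delta(a^2,a)&\le 2d+e\le 3e\le\Delta(a^2,a^5)&&\text{if } d\le e,\\
\Delta(a^2,a)&\le 2d+e\le 3d\le\Delta(a^5,a^2)&&\text{if } e\le d.
\end{aligned}$$

A P-dual needs $\Delta(a^2,a)$ to exceed both $\Delta(a^2,a^5)$ and $\Delta(a^5,a^2)$, which one of the two lines forbids. An N-dual needs it to exceed $\Delta(a^2,a^5)$, which the first line forbids when $d=e$. □

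This completes the proof of the Order-duality Theorem.

**Remark.** Without gap-symmetry, *every* similarity table has an N-dual. The distance table built in Theorem 2 is one, because the term $\delta|S|$ in (2) does not depend on the neighbour $T$.

**Example 1 revisited.** For $\delta=1$ this N-dual charges $1$ for a deletion or a mismatch, and $0$ for an insertion or a match. On sequences it counts the letters of $S$ outside a longest common subsequence. It has $e<d$, as the proof of Theorem 4 shows any N-dual must.

## 4 DISCUSSION AND COMPARISONS

The closest earlier work is Emms and Franco-Penya (2012), which contains the only proof of part 3 that we have seen. We have not consulted the extended version (Emms and Franco-Penya, 2013), so our comparisons refer to the 2012 text.

That paper treats the two halves of part 3 by different methods. For pairs, it takes a similarity with no maximum, appeals to the existence of a minimum of $\Delta$ over all tree pairs, and derives a contradiction from a bijection between the level sets of the two measures. For neighbours, it lists the scores of the alignments of $a^2$ with $a$ and with $a^3$, and determines both distances exactly in each of two ranges of the match cost.

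We owe to that paper the idea of a one-letter source with one shorter and one longer neighbour. The change here is to make gaps free in the similarity and to lengthen the second neighbour until the empty alignment is a good enough upper bound. The match cost then plays no role beyond being non-negative, and no cheapest alignment has to be found. Reversing one pair settles P-duality too, so the argument about extrema and level sets is no longer needed.

The ideas behind parts 1 and 2 are not new. Negating a distance is standard. The constant-sum conversion goes back to Smith, Waterman and Fitch (1981) and Smith and Waterman (1981). Emms and Franco-Penya use it for trees, dividing $\delta$ equally between deletions and insertions. Stojmirović and Yu (2009) put the whole correction on deletions, using $C^\Theta(x,x)$ where (1) has $\delta$, and obtain $\Delta(S,T)=\Theta(S,S)-\Theta(S,T)$ for sequences under conditions on the table. Emms and Franco-Penya point out that this gives an asymmetric N-dual. Lemma 1 combines the constant of the first conversion with the one-sidedness of the second. Finiteness of $\Sigma$ is used only to bound the swap entries when choosing $\delta$.

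The same three strings exhibit the consequences that Emms and Franco-Penya draw for classification and clustering.

- Given the query $a^2$ and training items $a$ and $a^5$, Example 1 makes $a^5$ the unique nearest neighbour. By the proof of Theorem 4, no gap-symmetric distance does.
- In clustering $\{a,a^2,a^5\}$, Example 1 makes $\{a^2,a^5\}$ the unique first merge. No distance does, whether its two directions are combined by minimum, maximum or mean. Indeed, equation (3) of the Appendix gives $\Delta(a,a^2)\le\Delta(a^2,a^5)$ and $\Delta(a^2,a)\le\Delta(a^5,a^2)$.

## APPENDIX

### Further tables without duals

Part 3 asks for just one table, but the original arguments apply to two families of tables. The argument for pairs covers every similarity with no maximum. The argument for neighbours covers every table in which some label has a positive match score and equal positive gap penalties.

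The next theorem, which is not needed for the proof above, recovers both families. For the first, note that a table with no positive swap entry has a maximum over the finite alphabet $\Sigma$. Its scores are sums of finitely many fixed non-positive numbers, with repetition, so only finitely many values lie above any given bound.

**Theorem 5.** *Let $C^\Theta$ be a similarity table.*

*(a) It has a P-dual if and only if none of its swap entries is positive.*

*(b) If $C^\Theta(a,a)>0$ and $C^\Theta(a,\lambda)=C^\Theta(\lambda,a)$ for some label $a$, then it has no gap-symmetric N-dual.*

**Proof of Theorem 5.** If no swap entry is positive, (1) with $\delta=0$ defines a distance table, which is a P-dual by (2).

Suppose instead that $s=C^\Theta(a,b)>0$, where possibly $a=b$. Each additional pair raises the similarity score of an alignment $a^m\to b^n$, so the maximum is attained with $p=\min(m,n)$ pairs.

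For any distance table put $c=C^\Delta(a,b)$, $d=C^\Delta(a,\lambda)$ and $e=C^\Delta(\lambda,b)$. An alignment with $k$ pairs costs $kc+(m-k)d+(n-k)e$. This is affine in $k$, so it is least at $k=0$ or $k=p$. Hence
$$\Delta(a^m,b^n)=p\mu+(m-p)d+(n-p)e,\qquad\text{where }\mu=\min(c,d+e)\ge0.\tag{3}$$

For (a), a P-dual is excluded by
$$\Theta(a,b)=s<2s=\Theta(a^2,b^2),\qquad\Delta(a,b)=\mu\le2\mu=\Delta(a^2,b^2).$$

For (b), take $b=a$ and let $g$ be the common gap penalty. Gap-symmetry gives $d=e$, and on the strings used by Emms and Franco-Penya an N-dual is excluded by
$$\Theta(a^2,a)=s-g<2s-g=\Theta(a^2,a^3),\qquad\Delta(a^2,a)=\mu+d\le2\mu+d=\Delta(a^2,a^3).\qquad\square$$
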